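# A short convergence proof for asynchronous Newton-Schulz type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott's asynchronous Newton-Schulz type methods approximate a regular root of $F(x)=0$ together with the inverse of the Jacobian at that root. We give a short, self-contained proof of all four parts of his convergence theorem. The local contraction property and the order of convergence come from one inequality for a family of boxes, and the order obtained is higher than his. Suppose that the error of the matrix update is of first order in the vector error and of second order in the matrix error. If the delays are at most $s$ and each component is updated within any $t+1$ consecutive steps, then the method converges locally with order at least $\varphi^{1/(s+t+1)}$, where $\varphi=(1+\sqrt5)/2$. This replaces Pott's bound $\sqrt2^{\,1/(s+t+1)}$ and cannot be improved under these assumptions.

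**Key words:** Asynchronous iterations, Newton's method, Schulz' method, Moser's method, order of convergence.

**AMS(MOS) subject classification.** 65J15, 65H10.

## 1 Introduction

In [8] Pott applied Baudet's asynchronous iterations with memory [2] to a Newton method that needs no linear solves. Our aim is a simpler proof of his main result, [8, Theorem 3.1]. The setting is an operator

$$G:Q^m\to Q,\qquad Q\subset\mathbb R^N,$$

with a *fixed point* $\zeta\in Q$, that is, $G(\zeta,\dots,\zeta)=\zeta$. Absolute values, maxima and inequalities of vectors and matrices are taken entrywise, and $\|\cdot\|$ denotes the largest absolute value of an entry.

**Definition 1.1** A *schedule* consists of sets $J_j\subset\{1,\dots,N\}$ and integers $0\le s_i^l(j)\le j$, for $j\in\mathbb N_0$, $1\le i\le N$, $1\le l\le m$. Starting from $z(0)$, step $j$ of the *asynchronous iteration with memory* forms

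$$z^l(j):=\big(z_i(s_i^l(j))\big)_{i=1}^N,\qquad g(j):=G(z^1(j),\dots,z^m(j)),$$

and sets

$$z_i(j+1):=\begin{cases}g_i(j),& i\in J_j,\\ z_i(j),& i\notin J_j.\end{cases}\tag{1}$$

The next conditions restate those of [8], which go back to [5] and [2].

**Definition 1.2**

(i) The schedule is *admissible* if $s_i^l(j)\to\infty$ as $j\to\infty$ for all $i,l$, and each $i$ belongs to infinitely many $J_j$.

(ii) Component $i$ is *regulated* with bounds $s,t\in\mathbb N_0$ if $j-s_i^l(j)\le s$ and $i\in J_j\cup\dots\cup J_{j+t}$ for all $j,l$.

If all components are regulated, the schedule is admissible.

**Definition 1.3** $G:Q^m\to Q$ is *pseudocontracting* on $Q$ with fixed point $\zeta\in Q$ if

(i) $Q$ is closed,

(ii) $Q$ contains every vector obtained by mixing the components of two of its points,

(iii) there are a matrix $A$, a vector $v$ with positive entries and a number $\omega<1$ such that $|A|v\le\omega v$ and

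$$|G(z^1,\dots,z^m)-\zeta|\le A\max_l|z^l-\zeta|\qquad\forall\ z^1,\dots,z^m\in Q.$$

By (ii), an iteration started in $Q$ is well defined and stays in $Q$.

**Definition 1.4** The *rate* and the *order* of a sequence $z(j)\to\zeta$ are

$$\mathcal R:=\limsup_{j\to\infty}\|z(j)-\zeta\|^{1/j},\qquad \mathcal O:=\liminf_{j\to\infty}\big(-\log\|z(j)-\zeta\|\big)^{1/j},$$

where $-\log0=\infty$. Convergence is *superlinear* if $\mathcal R=0$.

All we need about asynchronous iterations is the following observation. It is the mechanism of Bertsekas' argument with nested boxes ([3], [4, §6.2]), stated for a single component.

**Lemma 1.5** *Consider an iteration (1) with an admissible schedule. Fix a component $i$, a step $j$ and a set $T\subset\mathbb R$.*

(a) *If $z_i(k)\in T$ for all $k\ge j$, then $z_i^l(k)\in T$ for all $l$ and all large $k$.*

(b) *If $g_i(k)\in T$ for all $k\ge j$, then $z_i(k)\in T$ for all large $k$.*

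*If component $i$ is regulated with bounds $s,t$, the conclusion of (a) holds for $k\ge j+s$, and that of (b) for $k\ge j+t+1$.*

**Proof:** (a): For these $k$ we have $s_i^l(k)\ge j$.

(b): For these $k$, component $i$ is updated in at least one of the steps $j,\dots,k-1$. If $k'$ is the last such step, then $z_i(k)=g_i(k')$. □

## 2 The Newton-Schulz type iteration

**Definition 2.1** A zero $\xi$ of $F:D\subset\mathbb R^n\to\mathbb R^n$ is a *regular root* if $F'(\xi)$ is invertible and, on a neighborhood of $\xi$, the derivative $F'$ exists, is continuous and satisfies $\|F'(x)-F'(\xi)\|\le L\|x-\xi\|$ for some $L$.

The unknowns are a vector $x$ and an $n\times n$ matrix $X$. We write

$$z=(x,X)\in\mathbb R^N,\qquad N=n+n^2,\qquad B:=F'(\xi),\qquad \zeta:=(\xi,B^{-1}).$$

**Algorithm** (Pott [8]). *Run the iteration (1) for an operator $G=(G_1,G_2)$ with arguments $z^l=(x^l,X^l)$, where the vector part is*

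$$G_1(z^1,\dots,z^m):=x^1-X^1F(x^1)\tag{2}$$

*and the matrix part $G_2$ is left open.*

As in [8], we split the error of (2) into two terms. Put $h=x-\xi$. For $x$ near $\xi$,

$$\rho(x):=F(x)-Bh=\int_0^1\big(F'(\xi+\tau h)-B\big)h\,d\tau=O(\|h\|^2),$$

and in particular $F(x)=O(\|h\|)$. Since

$$x-XF(x)-\xi=-(X-B^{-1})F(x)-B^{-1}\rho(x),$$

there is a constant $C>0$ such that, for all $x$ near $\xi$ and all $X$,

$$\|x-XF(x)-\xi\|\le C\big(\|x-\xi\|+\|X-B^{-1}\|\big)\,\|x-\xi\|.\tag{3}$$

From now on $\varphi=(1+\sqrt5)/2$. Thus $1<\varphi<2$ and $\varphi^2=\varphi+1$.

## 3 Main results

**Theorem 3.1** *Let $\xi$ be a regular root of $F$, and let $z(j)=(x(j),X(j))$ be generated by the algorithm of Section 2.*

(i) *Let $G$ be pseudocontracting on $Q=D_0\times D_{F'}\subset\mathbb R^n\times\mathbb R^{n^2}$ with fixed point $\zeta$. If $z(0)\in Q$ and the schedule is admissible, then $z(j)\to\zeta$.*

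(ii) *If, in addition, the $n$ components of $x$ are regulated, then $x(j)\to\xi$ superlinearly.*

(iii) *Let $G$ be defined on $U^m$ for an open neighborhood $U$ of $\zeta$, and let there be constants $K_0,K_1>0$ such that on $U^m$*

$$\|G_2(z^1,\dots,z^m)-B^{-1}\|\le K_0\max_l\|x^l-\xi\|+K_1\max_l\|X^l-B^{-1}\|^2.\tag{4}$$

*Then $G$ is pseudocontracting with fixed point $\zeta$ on a closed set $Q=D_0\times D_{F'}$ that has $\zeta$ as an interior point.*

(iv) *Under the assumptions of (iii), let $Q$ be any such set and $z(0)\in Q$. If all components are regulated with bounds $s,t$, then $z(j)\to\zeta$ with*

$$\mathcal O\ \ge\ \varphi^{1/(s+t+1)}\ >\ 2^{1/(2(s+t+1))}.\tag{5}$$

This is [8, Theorem 3.1], where the bound in (iv) is the smaller number in (5). We have made two points of that statement explicit. First, the fixed point in (i) is $\zeta$. This is tacit in [8] and is needed, since $G_2$ could otherwise be a constant different from $B^{-1}$. Second, the last term of (4) is misprinted in [8, (17)] with $F'(\xi)$ for $F'(\xi)^{-1}$; compare [8, (27) and (41)].

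**Proof:** Whenever bounds $s,t$ are given, put $p:=s+t+1$.

(i): By Definition 1.3, for arguments in $Q$ and $c\ge0$,

$$|z^l-\zeta|\le cv\quad\forall\,l\qquad\Longrightarrow\qquad|G(z^1,\dots,z^m)-\zeta|\le\omega cv.\tag{6}$$

Choose $c$ with $|z(0)-\zeta|\le cv$. By (6) and induction, $|z(k)-\zeta|\le cv$ for all $k$. By Lemma 1.5(a), then (6), then Lemma 1.5(b), any bound $c'v$ that holds for all large $k$ improves to $\omega c'v$ for all large $k$. Hence, for each $q$, we have $|z(k)-\zeta|\le\omega^qcv$ for all large $k$.

(ii): Let $s,t$ be common bounds for the components of $x$, and let $0<\varepsilon<1$. By (i) and Lemma 1.5(a), $z^1(k)\to\zeta$. So by (3) there is a $j_0$ such that for all $k\ge j_0$

$$\|x(k)-\xi\|\le1,\qquad\|G_1(z^1(k),\dots,z^m(k))-\xi\|\le\varepsilon\,\|x^1(k)-\xi\|.$$

Apply Lemma 1.5(a) and (b) to the components of $x$. A bound $c$ on $\|x(k)-\xi\|$ for all $k\ge j$, where $j\ge j_0$, improves to $\varepsilon c$ for all $k\ge j+p$. Thus $\|x(k)-\xi\|\le\varepsilon^q$ for $k\ge j_0+qp$, and $\mathcal R\le\varepsilon^{1/p}$. Let $\varepsilon\to0$.

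(iii): Enlarge $C$ so that $C\ge K_0,K_1$. Choose $0<\delta<1$ so small that $2CN\delta<1$ and that (3) and (4) hold for all arguments within distance $\delta$ of $\zeta$. For $0<r\le1$ let $v(r)\in\mathbb R^N$ be the vector

$$\text{with all $x$-entries equal to }\ \delta^2r^\varphi\quad\text{and all $X$-entries equal to }\ \delta r.$$

We claim that, for $0\le\theta\le1$,

$$|z^l-\zeta|\le\theta\,v(r)\quad\forall\,l\qquad\Longrightarrow\qquad|G(z^1,\dots,z^m)-\zeta|\le2C\delta\,\theta\,v(r^\varphi).\tag{7}$$

Indeed, by (3) and (4),

$$\begin{aligned}
\|G_1-\xi\|&\le C\cdot2\delta r\cdot\theta\delta^2r^\varphi=2C\delta\,\theta\cdot\delta^2(r^\varphi)^\varphi,\\
\|G_2-B^{-1}\|&\le C\,(\theta\delta^2r^\varphi+\theta^2\delta^2r^2)\le2C\delta\,\theta\cdot\delta r^\varphi.
\end{aligned}$$

Now take $r=1$, $v:=v(1)$, and let $Q$ be the box $\{z:|z-\zeta|\le v\}$. It has the required product form and satisfies (i) and (ii) of Definition 1.3. By (7) with $\theta=0$ and $\theta=1$, the point $\zeta$ is fixed and $G(Q^m)\subset Q$. For $z^1,\dots,z^m\in Q$ put $u:=\max_l|z^l-\zeta|$. Then (7) with $\theta=\max_ku_k/v_k$ gives

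$$|G(z^1,\dots,z^m)-\zeta|\le2C\delta\Big(\sum_k\frac{u_k}{v_k}\Big)v=Au,\qquad A_{ik}:=2C\delta\,\frac{v_i}{v_k}.$$

Since $|A|v=2CN\delta\,v$ and $2CN\delta<1$, the operator $G$ is pseudocontracting on $Q$.

(iv): By (i) there is a $j_0$ with $|z(k)-\zeta|\le v(1/2)$ for all $k\ge j_0$. Apply Lemma 1.5(a), then (7) with $\theta=1$, then Lemma 1.5(b). A bound $v(r)$ on $|z(k)-\zeta|$ for all $k\ge j$ improves to $v(r^\varphi)$ for all $k\ge j+p$. As $\|v(r)\|\le r$, we obtain

$$\|z(k)-\zeta\|\le2^{-\varphi^q},\qquad q=\lfloor(k-j_0)/p\rfloor,\quad k\ge j_0.$$

Therefore $\mathcal O\ge\varphi^{1/p}$. □

Part (i) is the classical argument with a weighted maximum norm ([2], [6]), which [8] quotes and which we have written out. Part (ii) follows the idea of [8].

The main simplification lies in (iii) and (iv). The proof in [8], the only earlier one known to us, adjusts a weight and two radii and then runs an induction on two coupled error sequences. Here the single inequality (7) does both jobs: $r=1$ gives (iii), and $\theta=1$ gives (iv). It also avoids a gap. The last step of the induction for [8, (36)] requires a fixed positive constant to be at most $\omega_0^{(\sqrt2-1)\sqrt2^{\,j}}$ with $\omega_0<1$, which fails for large $j$.

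The golden ratio is known from the synchronous case. It is the order of Moser's method

$$x(j+1)=x(j)-X(j)F(x(j)),\qquad X(j+1)=X(j)\big(2I-F'(x(j))X(j)\big),$$

which combines (2) with Schulz' iteration [9]; see [7] and the account in [1, §1]. For the class of methods in Theorem 3.1, the dependence on $s$ and $t$ in (5) is exact.

**Theorem 3.2** *For all $s,t\in\mathbb N_0$ there is an iteration with $n=m=1$ that satisfies the assumptions of Theorem 3.1(iv) and has $\mathcal O=\varphi^{1/(s+t+1)}$.*

**Proof:** Take $F(x)=x$ and $G_2(x,X)=1-x$. Then $\zeta=(0,1)$, and (4) holds with $K_0=K_1=1$. In the coordinates $x$ and $y=1-X$, the operator $G$ is $(x,y)\mapsto(xy,x)$. It therefore sends $(r^\varphi,r)$ to $(r^{\varphi^2},r^\varphi)$. Start at $(x,y)=(r^\varphi,r)$, with $0<r<1$ so small that $z(0)\in Q$.

Let $p=s+t+1$ and write $j=qp+d$ with $0\le d<p$. For $d\le s$ put $J_j=\{1,2\}$ and $s_i^1(j)=qp$. For $d>s$ put $J_j=\emptyset$ and $s_i^1(j)=j$. Both components are regulated with bounds $s,t$, and $z(qp+d+1)=G(z(qp))$ for all $q,d$. Hence

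$$\|z(j)-\zeta\|=r^{\varphi^{\lceil j/p\rceil}},$$

which gives $\mathcal O=\varphi^{1/p}$. □

**Remark:** The asynchronous Schulz update of [8, Theorem 3.2] is $G_2=X(2I-MX)$. Here $X$ is one of the matrices $X^l$, and each entry of $M$ is the corresponding entry of $F'$ at one of the points $x^l$. The identity

$$X(2I-MX)-B^{-1}=-(X-B^{-1})\,B\,(X-B^{-1})-X(M-B)X$$

and Definition 2.1 give (4) on a small neighborhood of $\zeta$. So the lower bound (5) holds for this method whenever it is started near $\zeta$ and all components are regulated.
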